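# Dimension of Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

### An exact threshold for local identifiability

**Abstract.** A stochastic block model is the set of marginal distributions of a random graph whose nodes carry independent hidden labels. Its dimension is at most the number of free parameters, and at most the number of connected graphs, other than a single vertex, that fit on the observed nodes. We prove that, once the number of nodes exceeds an absolute constant, the dimension equals the smaller of these two numbers for every number of blocks. The proof evaluates a rescaled Jacobian at points where most blocks have weight zero, and shows that each block that receives positive weight removes a fixed fraction of the missing rank. It follows that, for a large number of blocks, generic parameters are determined up to finitely many choices exactly when the parameter count allows it. We also show that one more node then determines them up to relabeling.

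*Keywords:* stochastic block model, expected dimension, generic identifiability, method of moments, subgraph density, secant variety

*MSC2020:* 62R01, 05C80, 14N07

## 1 Introduction

Networks are often modeled by giving each node a hidden type and letting the types govern the edges. The basic example is the stochastic block model [17], in which each of $n$ nodes falls into one of $Q$ blocks and two nodes are joined with a probability that depends on their blocks. Its distribution on $n$ nodes carries the same information as the densities of all subgraphs with at most $n$ vertices. Hence it describes what can be learned from many independent small networks, or from the counts of small motifs in one large network [5, 15].

Allman, Matias and Rhodes [2] asked how many nodes are needed to determine the model. Extending [1], they showed that order $Q^4$ nodes suffice for generic parameters. Celisse, Daudin and Pierre [7] reduced this to $2Q$, and the graph pencil method [15] gives an explicit inversion from stars and double stars of that size. For uniqueness among all graphons, Grzesik, Král' and Pikhurko [14] obtained $2Q+1$ nodes when the blocks have distinct degrees, following work of Lovász and Sós [19]. We know of no published bound for generic parameters that is sublinear in $Q$.

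Up to a finite ambiguity, this is a question about the dimension of the model. The dimension also gives the number of degrees of freedom used in model selection with hidden variables [13]. It can be smaller than a parameter count suggests, and excluding this is difficult even for simple models. It has been determined for mixtures of binary product distributions [6] and for binary restricted Boltzmann machines [8, 20]. For block models without a bound on $Q$, Erdős, Lovász and Spencer [11] showed that the dimension is $N_n-1$, where $N_n$ is the number of isomorphism classes of connected graphs with at most $n$ vertices.

We prove that, for all sufficiently large $n$ and **every** $Q$, the dimension is
$$\min\{Q(Q+3)/2,\;N_n\}-1 .$$
Let $n_0(Q)$ be the least $n$ with $N_n\ge Q(Q+3)/2$, which is about $2\sqrt{\log_2Q}$. For large $Q$, this is exactly the number of nodes needed for generic local identifiability. The number needed for generic global identifiability is $n_0(Q)$ or $n_0(Q)+1$.

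The dimension is the maximum rank of a Jacobian, and any limit of the Jacobian gives a lower bound. We use a limit of the kind applied by Montúfar and Morton [20, Section 8] to restricted Boltzmann machines: some hidden states are given vanishing probability, and after rescaling one obtains the Jacobian of a mixture model. We also use the tropical criterion for the dimension of such mixtures [9, 20]. For block models this accounts only for a small part of the parameters, and the limit does not depend on the edge probabilities between blocks of weight zero. These probabilities remain free, and we use them to increase the rank when one more block receives positive weight. The missing rank then decays geometrically. For this reason two estimates with a large margin suffice to obtain an exact result.

Section 2 defines the model and its rescaled Jacobian. Section 3 shows that the columns involving a small set of blocks are independent. Section 4 shows that the columns span the ambient space together with certain vectors rooted at triangles. Section 5 converts these two facts into a gain in rank. Section 6 proves the dimension formula, Theorem 16. Section 7 treats identifiability, and Section 8 lists what remains open. A counting estimate is deferred to the Appendix.

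## 2 Block Models and Rooted Densities

We begin by expressing the dimension as the rank of a matrix that remains informative when some blocks have weight zero. All graphs are simple, and $[Q]=\{1,\dots,Q\}$.

**Definition 1.** Let $\pi$ be a positive probability vector of length $Q$, and let $P$ be a symmetric $Q\times Q$ matrix with entries in $(0,1)$. Draw $z_1,\dots,z_n$ independently from $\pi$, and join each pair of nodes $i<j$ independently with probability $P_{z_iz_j}$. The stochastic block model $\mathcal M_{n,Q}$ is the set of the resulting distributions on graphs with node set $[n]$.

The probability that the random graph contains a given labeled graph $F$ is
$$t_F(\pi,P)=\sum_{z\colon V(F)\to[Q]}\ \prod_{i\in V(F)}\pi_{z_i}\prod_{ij\in E(F)}P_{z_iz_j}.$$
Let $\mathcal C_n$ be the set of isomorphism classes of connected graphs with $1,\dots,n$ vertices, and put
$$N=N_n=|\mathcal C_n|\le 2^{\binom n2+1},\qquad D=Q(Q+3)/2 .$$
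The densities $t_F$ are multiplicative over connected components. By inclusion–exclusion, the distribution and the vector $t=(t_F)_{F\in\mathcal C_n}$ are therefore polynomial functions of each other.

From now on $\theta=(\pi,P)$ ranges over $\mathbb C^D$, without normalization, and $\pi_a$ is called the weight of block $a$. A property holds generically if it holds outside a proper algebraic subset.

**Definition 2.** Let $\rho\in\{1,2,3\}$ and $a_1,\dots,a_\rho\in[Q]$. The rooted vector $R(a_1,\dots,a_\rho)\in\mathbb C^{\mathcal C_n}$ has entries
$$R(a_1,\dots,a_\rho)_F=\sum_{u}\ \sum_{\substack{z\colon V(F)\to[Q]\\ z_{u_1}=a_1,\dots,z_{u_\rho}=a_\rho}}\ \prod_{i\notin u}\pi_{z_i}\prod_{\substack{ij\in E(F)\\ \{i,j\}\not\subseteq u}}P_{z_iz_j}.$$
Here $u=(u_1,\dots,u_\rho)$ runs over the ordered $\rho$-cliques of $F$, whose vertices are called roots. We write $J(\theta)$ for the $N\times D$ matrix with columns $R(a)$ and $R(a,b)$, $a\le b$.

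Rooted vectors are symmetric in their arguments.

**Example 3.** Let $n=3$, and list $\mathcal C_3$ as vertex, edge, path, triangle. With $d=P\pi$,
$$R(a,b)=\Big(0,\ 2,\ 2d_a+2d_b,\ 6\sum_cP_{ac}\pi_cP_{cb}\Big),\qquad R(a,b,c)=(0,0,0,6).$$

**Proposition 4.** The matrix $J$ and the Jacobian of $t$ have the same generic rank, and $\dim\mathcal M_{n,Q}=\max_\theta\operatorname{rank}J(\theta)-1$.

*Proof.* For $a\ne b$ we have
$$\frac{\partial t}{\partial\pi_a}=R(a),\qquad \frac{\partial t}{\partial P_{ab}}=\pi_a\pi_bR(a,b),\qquad \frac{\partial t}{\partial P_{aa}}=\tfrac12\pi_a^2R(a,a).$$
This gives the first claim. The generic rank is attained at real parameters with $\pi>0$ and $0<P<1$, so it is the dimension of their image. Since $t_{K_1}=\sum_a\pi_a$ and each $t_F$ is homogeneous in $\pi$, the normalization lowers this dimension by one. ∎

A block of weight zero is called *idle*. Let
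$$\Theta_s=\{\theta\in\mathbb C^D:\ \pi_a=0\text{ for all }a>s\}.$$
We will use three observations.

- **(O1)** In a nonzero term of a rooted vector, only roots are assigned to idle blocks. So adding or deleting an idle block does not change the vectors rooted elsewhere. Moreover, rooted vectors do not depend on $P_{ab}$ when $a$ and $b$ are both idle.
- **(O2)** Form the disjoint union of several parameters, with $P=0$ between the parts. A vector whose roots lie in one part is unaffected by the other parts, because the graphs in $\mathcal C_n$ are connected.
- **(O3)** At a generic point of $\Theta_s$, every set of rooted vectors has the maximum rank that it attains on $\Theta_s$. These ranks are invariant under permutations of the blocks $s+1,\dots,Q$.

## 3 Independent Columns

The aim of this section is to show that every linear relation among the columns of $J$ involves a pair of distinct idle blocks. Let $\nu(Q)$ be the least $n$ for which the columns of $J$ are generically independent. We need two known facts. The first is the infinitesimal form of the arguments in [7, 15].

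**Lemma 5.** $\nu(Q)\le 2Q$.

*Proof.* Let $\pi$ have nonzero entries and let $d=P\pi$ have distinct entries. The stars have densities $\sum_a\pi_ad_a^j$. If a tangent vector annihilates these for $0\le j<2Q$, then $\dot\pi=\dot d=0$, since a confluent Vandermonde matrix is invertible. The double stars have densities $\sum_{a,b}\pi_a\pi_bP_{ab}d_a^id_b^j$. If the tangent vector also annihilates these for $0\le i,j<Q$, then $\dot P=0$. ∎

The second says that a mixture of $L$ independence models has the expected dimension if the state space contains $L$ disjoint Hamming balls of radius one.

**Lemma 6** ([9], [20, Section 5])**.** Consider a product of disjoint finite alphabets, each with a blank symbol, and with $r$ non-blank symbols in total. For $v\in\mathbb C^r$ and a word $\omega$, let $v^\omega$ be the product of the $v_c$ over the non-blank symbols $c$ of $\omega$. If there are $L$ words at pairwise Hamming distance at least three, then the Jacobian of
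$$(\lambda_a,v_a)_{a\in[L]}\longmapsto\Big(\sum_a\lambda_av_a^\omega\Big)_\omega$$
has generic rank $L(r+1)$.

We now construct a point at which this mixture appears inside $J$. As in Moon's universal graphs [21], the adjacency of a pair of vertices is stored at one of them.

**Lemma 7.** Fix $\eta>0$ and let $n$ be sufficiently large. Let $L\le2^{n^2/4+1}$, and let $S\subseteq[L]$ have at most $2^{(1/4-\eta)n^2}$ elements. There is a parameter consisting of $r\le2^n$ blocks, called *anchors*, and $L$ further idle blocks, at which the columns
$$R(a),\quad R(a,c),\quad R(a,a),\quad R(a,b)\qquad(a\in[L],\ c\text{ an anchor},\ b\in S)$$
are linearly independent. Each column is counted once.

*Proof.* **The anchors.** Put $k=\lfloor2\sqrt{n-n^{0.9}}\rfloor$. With probability tending to one, a uniformly random graph on $k$ vertices has no nontrivial automorphism [12] and has $k^2/4+O(k^{3/2})$ edges. Fix such a graph, with vertex set $K$ and linearly ordered edge set $E$. Then $|E|=(1-o(1))n$ and $|E|+5k+2\le n$.

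Color $E$ with $k-3$ colors, as evenly as possible. Let $\Phi$ be the set of pairs $i<j$ in $E$ with different colors, so that $|\Phi|=(1/2-o(1))n^2$. For $x\in\{0,1\}^\Phi$ let $x_i=(x_{ij})_{j:\,(i,j)\in\Phi}$, and let $X_i$ be the set of possible values of $x_i$. Thus $\{0,1\}^\Phi=\prod_{i\in E}X_i$.

The anchors are the elements of $K$, with weight $\varepsilon$, and the pairs $(i,y_i)$ with $i\in E$ and $y_i\in X_i$, with weight one. Their number is $r\le k+2^{|E|}\le 2^n$. We set $P=1$ in the following cases:

- between distinct elements of $K$;
- between $(i,y_i)$ and the two endpoints of $i$;
- between $(i,y_i)$ and $(j,y_j)$, if $(i,j)\in\Phi$ and $y_{ij}=1$.

All other entries between anchors, including the diagonal ones, are zero. In the resulting graph, a clique containing some $(i,y_i)$ has at most $2+(k-3)$ vertices. So $K$ is the only $k$-clique, and there is no $(k+1)$-clique.

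For $x\in\{0,1\}^\Phi$ define a graph $H_x$ on $K\sqcup E$. In it $K$ is a clique, each $i\in E$ is joined to its two endpoints, and $(i,j)\in\Phi$ is an edge when $x_{ij}=1$. Consider a homomorphism from $H_x$ to the anchor graph that sends no element of $E$ into $K$. It permutes $K$, and this permutation preserves $E$, so it is the identity. Hence these homomorphisms are exactly the maps that fix $K$ and send each $i$ to $(i,y_i)$, for some $y\ge x$.

Let $v_a=(P_{ac})_c\in\mathbb C^r$ hold the connections of the idle block $a$ to the anchors. For $I\subseteq K\sqcup E$ and $y\in\{0,1\}^\Phi$ define the monomial
$$g_{I,y}(v)=\prod_{c\in K}v_c^2\ \prod_{c\in I\cap K}v_c\ \prod_{i\in I\cap E}v_{(i,y_i)}.$$
To *tag* a vertex $u$ means to add two new disjoint $k$-cliques and join all their vertices to $u$. This creates two $(k+1)$-cliques that share only $u$.

**Graphs with one tag.** For $I\neq\emptyset$, let $F$ consist of $H_x$ and a tagged vertex $u$ joined to $I$. In a nonzero term of $R(a)_F$, the root meets every $(k+1)$-clique, so it is $u$. The clique $K$ and the two cliques of the tag are each mapped onto $K$. Every further vertex sent to $K$ contributes another factor $\varepsilon$. Hence $R(a)_F=f_F(v_a)$ for a polynomial
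$$f_F(v)=(k!)^2\varepsilon^{3k}\Big(\sum_{y\ge x}g_{I,y}(v)+O(\varepsilon)\Big).$$
For $I=\emptyset$ we take $F$ to be a tagged vertex alone, which gives $f_F=(k!)^2\varepsilon^{2k}g_{\emptyset,y}$. In both cases $\pi_cR(a,c)_F=(\partial f_F/\partial v_c)(v_a)$ for each anchor $c$.

Rescale these rows, let $\varepsilon\to0$, and apply Möbius inversion in $x$. We obtain one row for each monomial $g_{I,y}$, listing its values and partial derivatives at the points $v_a$. Up to the common factor $\prod_{c\in K}v_c^2$, which can be absorbed in $\lambda_a$, these are the monomials of Lemma 6. There is one alphabet for each element of $K\sqcup E$.

There are at least $2^{|\Phi|}$ words, and a Hamming ball of radius two contains at most $(r+1)^2$ of them. A greedy choice gives at least $2^{|\Phi|}/(r+1)^2\ge L$ words at pairwise distance at least three. So, for generic $(v_a)_a$ and small $\varepsilon\ne0$, the columns $R(a)$ and $R(a,c)$ are independent.

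**Graphs with two tags.** Choose an initial segment $I$ of $E$ with
$$2^{n^2/4+1}\le\prod_{i\in I}|X_i|\le2^{n^2/4+n+1}.$$
Then $\prod_{i\in E\setminus I}|X_i|\ge2^{(1/4-o(1))n^2}>|S|$. Let $G$ consist of $H_x$ and two adjacent tagged vertices $u,u'$, joined to $I$ and to $E\setminus I$ respectively. It is connected and has $|E|+5k+2\le n$ vertices.

No single vertex meets all four $(k+1)$-cliques of the tags, so $R(a)_G=R(a,c)_G=0$ for every anchor $c$. The only pair that meets all four is $\{u,u'\}$. After rescaling, passing to the limit and inverting as before, we obtain rows whose entry in the column $R(a,b)$, for idle $a,b$, is
$$p(v_a)q(v_b)+p(v_b)q(v_a).$$
Here $p$ runs over the monomials $g_{I,y}$, of which there are at least $L$. Independently, $q$ runs over the monomials $g_{E\setminus I,y}$, of which there are more than $|S|$.

Distinct monomials are linearly independent. Therefore, for generic $(v_a)_a$, every square submatrix of $(p(v_a))_{p,a}$ and of $(q(v_a))_{q,a}$ is invertible. On the rows just obtained, a relation among the columns $R(a,a)$ and $R(a,b)$, $b\in S$, amounts to a symmetric matrix $Z$ with
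$$\sum_{a,b}Z_{ab}\,p(v_a)q(v_b)=0\quad\text{for all }p,q,$$
where $Z_{ab}=0$ for distinct $a,b\notin S$. Varying $p$ gives $\sum_bZ_{ab}q(v_b)=0$ for all $a$ and $q$. Hence any row of $Z$ with at most $|S|+1$ nonzero entries vanishes. This applies first to the rows $a\notin S$ and then, by symmetry, to the rows $a\in S$.

So for small $\varepsilon\neq0$ the columns $R(a,a)$ and $R(a,b)$ are independent on the graphs with two tags, where the columns $R(a)$ and $R(a,c)$ vanish. Together with the previous step, this proves the lemma. ∎

It remains to include the columns rooted only at anchors.

**Proposition 8.** Fix $\eta>0$ and let $n$ be sufficiently large.

1. If $Q\le2^{(1/4-\eta)n^2}$, then the columns of $J$ are generically independent.
2. Let $2^n\le s\le Q\le2^{n^2/4}$ and $s\le2^{(1/4-\eta)n^2}$. At a generic point of $\Theta_s$, the columns of $J$ other than $R(a,b)$, $s+1<a<b$, are independent.

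*Proof.* We first prove the second item with the rows $\mathcal C_{n'}$ in place of $\mathcal C_n$, where
$$n'=\max\{n,\nu(1),\dots,\nu(2^n)\}.$$
Put $\lambda=2^n(2^n+3)/2$. Apply Lemma 7 with $\eta/2$, with $|S|=s+1+\lambda$, and with $Q+\lambda$ idle blocks outside $S$.

By (O1), the columns rooted only at anchors depend only on the parameters of the anchors. By the choice of $n'$, these columns are generically independent. Approach the anchor parameters of Lemma 7 by a sequence at which they are independent. Along a subsequence, their spans converge to a subspace $\Lambda$ of dimension at most $\lambda$.

Suppose that the span of the columns in Lemma 7 contains a nonzero vector of $\Lambda$. Delete an idle block that occurs in the unique expansion of this vector, together with all its columns. This lowers the dimension of the intersection with $\Lambda$. After at most $\lambda$ deletions the intersection is zero.

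By continuity, the remaining columns and the anchor columns are jointly independent far enough along the sequence. Number the anchors first, fill the positions up to $\min\{s+1,Q\}$ from $S$, and fill the others from outside $S$. This is a point of $\Theta_s$ with the required independence, and (O3) gives the generic statement.

Now apply what we have proved with $\eta=1/20$, $s=Q$ and $n=\lceil\sqrt{5\log_2Q}\rceil$. For large $Q$ we have $2^n<Q$ and obtain $\nu(Q)\le\max\{n,\nu(1),\dots,\nu(2^n)\}$. Induction on $Q$, with Lemma 5 for small $Q$, gives
$$\nu(Q)\le\max\big\{\lceil\sqrt{5\log_2Q}\rceil,\ C\big\}$$
for an absolute constant $C$. Hence $n'=n$ for all large $n$. This proves the second item, and the first one for $Q\le2^n$. The remaining cases of the first item follow by taking $s=Q$. ∎

## 4 Spanning with Edges and Triangles

In the previous section we could choose convenient graphs. For a spanning statement we have to treat every connected graph. Let $e_F$, $F\in\mathcal C_n$, be the unit vectors. We say that a vector is *led by* $F$ if it is a nonzero multiple of $e_F$ plus a combination of vectors $e_{F'}$ for graphs $F'$ with fewer edges. One such vector for each $F\in\mathcal C_n$ gives a basis.

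**Definition 9.** A *host* consists of an $m$-partite graph with classes $X_1,\dots,X_m$, where $m\le n$, two or three root indices in $[m]$, and a *frame*. The frame is a set of at most $2n$ pairs in $[m]$, none of which consists of two roots. The size of the host is $\sum_i|X_i|$.

Let $F$ be a connected graph on $[m]$ that contains the frame and in which the roots form a clique. The host *isolates* $F$ if one can choose a vertex in each root class such that:

- exactly one $z\in\prod_iX_i$ extends this choice and maps all frame pairs to edges;
- for this $z$, and any pair $i,j$ that are not both roots, $z_iz_j$ is an edge if and only if $ij\in E(F)$.

**Lemma 10.** Consider a host of size $h$ with $\rho$ roots. There is a parameter with $2^{O(n\log n)}h$ blocks, consisting of copies of the host with idle root classes, with the following property. For each isolated graph $F$, some linear combination of vectors $R(a_1,\dots,a_\rho)$, with $a_j$ in a copy of the $j$-th root class, is led by $F$.

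*Proof.* Take the vertices of the host as blocks. Give weight zero to the root classes and a variable weight $y_i$ to the vertices of every other class $X_i$. Let $P$ be the adjacency matrix, multiplied by a variable $w_{ij}$ between $X_i$ and $X_j$ for each frame pair $ij$.

Let $a$ be the choice of roots that isolates $F$, and consider the coefficient of $\prod_iy_i\prod_{ij}w_{ij}$ in $R(a)$. A contributing term assigns exactly one vertex to each class. It therefore describes a graph on $[m]$, and this graph contains the frame. Its assignment must be the $z$ of Definition 9, so the graph is a spanning subgraph of $F$. The graph $F$ itself occurs, and all contributions are positive. Hence the coefficient is led by $F$.

The vector $R(a)$ is a polynomial in at most $3n$ variables, of degree at most $n^2$ in each. Its coefficients are linear combinations of its values on a fixed grid of at most $(n^2+1)^{3n}$ points. Take the disjoint union of one copy for each grid point and use (O2). ∎

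Call a triangle $u_1u_2u_3$ of $F$ *wide* if there are disjoint sets $A_1,A_2,A_3$, each consisting of $\lfloor n/5\rfloor$ vertices outside the triangle, such that $u_j$ is adjacent to all of $A_j$.

**Lemma 11.** The graphs in $\mathcal C_n$ with a wide triangle can be isolated by hosts with three roots and total size $2^{0.22n^2+O(n)}$.

*Proof.* Put $h=\lfloor n/5\rfloor$. Label each graph so that the triangle is $1,2,3$ and $A_1,A_2,A_3$ are fixed sets. Let $W$ be the set of remaining vertices, so that $|W|\le2n/5$.

For each $j$, consider the pairs inside $A_j$, the pairs between $A_j$ and $A_{j+1}$ (indices modulo three), and the pairs between $A_j$ and $W$. Assign each of them to an endpoint in $A_j$, by a fixed rule. Group the graphs by their number of vertices and by their unassigned edges. These edges meet the triangle or lie inside $W$, so for given $|W|$ there are at most $2^{\binom{|W|}2+3n}$ groups.

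We build one host for each group. For $i\in A_j$, let $X_i$ consist of all zero-one vectors indexed by the pairs assigned to $i$. For $i\in W$, let $X_i$ be a single point. The root classes are $X_j=\prod_{i\in A_j}X_i$ for $j=1,2,3$. The frame consists of the pairs $ji$ with $i\in A_j$. The edges are as follows.

- For a frame pair $ji$, join each element of $X_j$ to its coordinate in $X_i$.
- For a pair $ii'$ assigned to $i$, join $y\in X_i$ to all of $X_{i'}$ if $y_{ii'}=1$.
- For any other pair, join the two classes completely if the pair is an edge of the graphs in the group.

A graph in the group is isolated by the roots that list its assigned edges. A root class has $2^{\binom h2+h^2+h|W|}$ elements. The total size is as claimed, because
$$\binom{|W|}2+\binom h2+h|W|+h^2=\binom{|W|+h}2+h^2\le0.18n^2+0.04n^2.$$
∎

The other graphs are rare, and two roots suffice for them. We use Behrend's sphere construction [4] in the manner of Ruzsa and Szemerédi [22]; see also [3].

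**Lemma 12.** There is $\eta_0>0$ such that, for large $n$, the graphs in $\mathcal C_n\setminus\{K_1\}$ without a wide triangle can be isolated by hosts with two roots and total size at most $2^{(1/4-\eta_0)n^2}$.

*Proof.* By Lemma 19 in the Appendix, there are at most $2^{(1/2-\beta)n^2}$ such graphs, where $\beta>0$ is an absolute constant.

In each graph choose a biconnected component with the largest number $\mu$ of vertices, counting a bridge as a component. Its vertices can be labeled $1,\dots,\mu$ so that $1$ and $\mu$ are adjacent and every other vertex has a smaller and a larger neighbor in the component. This is the $st$-numbering of [18]. Label the remaining vertices arbitrarily. The roots are $1$ and $\mu$. For each $1<i<\mu$, put into the frame one edge to a smaller neighbor and one edge to a larger neighbor in the component.

Group the graphs by their number of vertices, by $\mu$, by the frame, and by the edges outside the component. The other components have sizes $2\le\mu_l\le\mu$ with $\sum_l(\mu_l-1)\le n-\mu$. Their vertex sets can be chosen in $2^{O(n\log n)}$ ways and contain at most $\mu(n-\mu)/2$ pairs. So for given $\mu$ there are at most $2^{\mu(n-\mu)/2+O(n\log n)}$ groups.

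Consider a group of $M$ graphs, and put $q=\lceil(nM)^{1/(2n-2)}\rceil$. Some sphere centered at the origin meets $[q]^n$ in a set $\Sigma$ of at least $q^{n-2}/n$ points. Hence we can give the graphs $F$ of the group distinct pairs $(x_F,y_F)\in[q]^n\times\Sigma$.

Let $X_i$ be a copy of $[(n+1)q]^n$ for $i\le\mu$, and a single point otherwise. For each $F$ and each edge $ij$ of $F$ with $i,j\le\mu$, join $x_F+iy_F\in X_i$ to $x_F+jy_F\in X_j$. For each of the common edges outside the component, join the two classes completely. This host has size $\sqrt M\,2^{O(n\log n)}$.

Choose the roots $z_1=x_F+y_F$ and $z_\mu=x_F+\mu y_F$, and let $z$ be an extension that maps the frame to edges. Every $1<i<\mu$ lies on a path $1=i_0<i_1<\dots<i_l=\mu$ in the frame. Each step satisfies $z_{i_j}-z_{i_{j-1}}=(i_j-i_{j-1})y_j$ for some $y_j\in\Sigma$. Summing over the path expresses $y_F$ as a convex combination of the $y_j$ with positive coefficients. All these points lie on one sphere, so $y_j=y_F$ for every $j$. Thus $z_i=x_F+iy_F$ for all $i\le\mu$.

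Any two of these points determine $(x_F,y_F)$, so the edges among them come from $F$ alone. Hence the host isolates $F$.

Finally, write $\mu=\xi n$. Since $M\le\min\{2^{\mu^2/2},2^{(1/2-\beta)n^2}\}$, the total size for this $\mu$ is at most $2^{\phi(\xi)n^2+O(n\log n)}$, where
$$\phi(\xi)=\frac{\xi(1-\xi)}2+\min\Big\{\frac{\xi^2}4,\ \frac14-\frac\beta2\Big\}.$$
We have $\phi(\xi)\le\frac14-\frac14(1-\xi)^2$ and $\phi(1)<\frac14$. By continuity, the maximum of $\phi$ on $[0,1]$ is less than $\frac14$. ∎

**Proposition 13.** There is an absolute constant $0<\eta<1/100$ such that the following holds for large $n$, with $\gamma=\lfloor2^{(1/4-\eta)n^2}\rfloor$. If $\gamma\le s\le Q-2\gamma$, then at a generic point of $\Theta_s$ the columns of $J$ and the vectors
$$R(a,b,c),\qquad s<c\le s+\gamma<a<b,$$
together span $\mathbb C^N$.

*Proof.* Apply Lemma 10 to the hosts of Lemmas 11 and 12, and take the disjoint union. Add one idle block $a$ whose row of $P$ is zero, so that $R(a)=e_{K_1}$. For small enough $\eta$ there are at most $\gamma$ blocks in total.

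Place the non-root classes in $[s]$, the third root classes in $\{s+1,\dots,s+\gamma\}$, and all other blocks after $s+\gamma$. Fill the unused positions with idle blocks. At this point of $\Theta_s$, the span contains a vector led by each $F\in\mathcal C_n$. The claim follows from (O3). ∎

## 5 Activating a Block

We now estimate the rank gained by passing from $\Theta_s$ to $\Theta_{s+1}$. The kernel and the cokernel of $J$ are not known explicitly, but their symmetry is enough.

Call a family of vectors $(x_{ij})_{i,j\in[\ell]}$ *symmetric* if the rank of every subfamily is invariant under permuting the rows, permuting the columns, and transposing. A position $(i,j)$ is a *pivot* if $x_{ij}$ is not in the span of the lexicographically earlier vectors. The first step of the next proof is familiar from algebraic shifting [10].

**Lemma 14.** Consider two symmetric families indexed by $[\ell]\times[\ell]$, of ranks $r$ and $r'$. On the pivots of the first family, the second has rank at least
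$$\frac{\min\{r,\ r',\ \sqrt{rr'/\ell}\,\}}{1+\ln\ell}.$$

*Proof.* We may assume $r,r'>0$. Suppose that $(i,j)$ is not a pivot. Exchanging columns $j$ and $j+1$ maps the positions before $(i,j)$ to positions before $(i,j+1)$. So $(i,j+1)$ is not a pivot. Exchanging rows shows the same for $(i+1,j)$. Hence the pivots of each family form a Young diagram.

A Young diagram with row lengths $\lambda_i$ contains the rectangles $[i]\times[\lambda_i]$. Since $\sum_{i\le\ell}1/i\le1+\ln\ell$, the two diagrams contain such rectangles of areas at least
$$h=\frac r{1+\ln\ell}\qquad\text{and}\qquad h'=\frac{r'}{1+\ln\ell}.$$
Let their side lengths be $x\le y$ and $x'\le y'$. The second family is independent on its rectangle and on the transpose of that rectangle. Its rank on the first rectangle is therefore at least $\min\{x,x'\}\min\{y,y'\}$.

This number is one of $xy$, $x'y'$, $xy'$, $x'y$. The first two are at least $h$ and $h'$, respectively. We have $x^2\ge x\ge h/\ell$ and $y^2\ge h$, and likewise for $x'$ and $y'$ with $h'$. So the last two are at least $\sqrt{hh'/\ell}$. ∎

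Define the missing rank on $\Theta_s$ as
$$\delta_s=\min\{D,N\}-\max_{\theta\in\Theta_s}\operatorname{rank}J(\theta).$$

**Lemma 15.** Let $\gamma\ge1$ and $s+\gamma+2\le Q$. Suppose that, at a generic point of $\Theta_s$:

1. the columns of $J$ other than $R(a,b)$, $s+1<a<b$, are independent;
2. the columns of $J$ and the vectors $R(a,b,c)$, $s<c\le s+\gamma<a<b$, span $\mathbb C^N$.

Then
$$\delta_{s+1}\le\Big(1-\frac1{6(1+\ln Q)\sqrt{\gamma Q}}\Big)\delta_s .$$

*Proof.* Fix a generic $\theta\in\Theta_s$. Let $U=\ker J(\theta)$ and $V=\mathbb C^N/\operatorname{im}J(\theta)$. Both spaces have dimension at least $\delta_s$. Put $c=s+1$ and $\mathcal L=\{s+2,\dots,Q\}$. For $a,b\in\mathcal L$, let $w_{ab}\in V$ be the class of $R(a,b,c)$, and let $u_{ab}$ be the coordinate of $u\in U$ at the column $R(a,b)$.

**Perturbation.** Replace $P_{ac}$ by an arbitrary number $\tau_a$ for each $a\in\mathcal L$. By (O1), this changes neither $J(\theta)$ nor the $w_{ab}$. Now give block $c$ the weight $\varepsilon$. The new point lies in $\Theta_{s+1}$, and its matrix is
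$$J(\theta)+\varepsilon J'(\tau)+O(\varepsilon^2).$$
Applying this matrix to $u\in U$ and dividing by $\varepsilon$ gives $J'(\tau)u$ in the limit. So for small $\varepsilon\ne0$ the rank increases by at least the rank of the map $U\to V$ induced by $J'(\tau)$.

The terms of $J'(\tau)$ have exactly one non-root vertex in block $c$. A factor $\tau_a$ arises only from an edge between this vertex and a root in block $a$, since edges between roots are omitted. Therefore $J'(\tau)$ has degree at most two in $\tau$. A quadratic term requires both roots to lie in $\mathcal L$ and to form a triangle with that vertex. So the quadratic part is $\tau_a\tau_bR(a,b,c)$ in the column $R(a,b)$ for $a,b\in\mathcal L$, and zero in all other columns.

Scaling $\tau$ to infinity, we obtain for every $\tau$
$$\delta_s-\delta_{s+1}\ge\operatorname{rank}M_\tau,\qquad M_\tau(u)=\sum_{a\le b\text{ in }\mathcal L}\tau_a\tau_bu_{ab}w_{ab}. \tag{1}$$

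**Two symmetric families.** By the first hypothesis, the functionals $u\mapsto u_{ab}$, for $a<b$ in $\mathcal L$, have rank $\dim U\ge\delta_s$ on $U$. By the second, for one of the $\gamma$ choices of the third root, the triangle vectors have rank at least $\dim V/\gamma$ in $V$. By (O3), this holds for the choice $c=s+1$. So the $w_{ab}$, $a<b$, have rank at least $\delta_s/\gamma$.

For a set $\mathcal E$ of pairs in $\mathcal L$, the ranks of the two subfamilies indexed by $\mathcal E$ are
$$|\mathcal E|+\operatorname{rank}(J\text{ without the columns }\mathcal E)-\operatorname{rank}J$$
and
$$\operatorname{rank}\big(J,\ (R(a,b,c))_{ab\in\mathcal E}\big)-\operatorname{rank}J.$$
By (O3), both are invariant under permutations of $\mathcal L$.

Let $A=\{a_1,\dots,a_\ell\}$ and $B=\{b_1,\dots,b_\ell\}$ be disjoint subsets of $\mathcal L$, with $\ell=\lfloor|\mathcal L|/2\rfloor$. A uniformly random permutation of $\mathcal L$ sends a given pair to a pair between $A$ and $B$ with probability at least $1/3$. Apply this to a basis of each family. It follows that the restrictions of the two families to $A\times B$ are symmetric families of ranks at least $\delta_s/3$ and $\delta_s/(3\gamma)$.

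Let $Y\subseteq A\times B$ be the set of pivots of the first family. Since $\ell,\gamma\le Q$, Lemma 14 gives
$$\operatorname{rank}\,(w_{ab})_{ab\in Y}\ge\frac{\delta_s}{3(1+\ln Q)\sqrt{\gamma Q}}. \tag{2}$$

**Choice of $\tau$.** Set $\tau_{a_i}=\zeta^{\ell i}$ and $\tau_{b_j}=\zeta^j$, and let $\tau$ vanish outside $A\cup B$. Obtain $\tau^-$ by changing the signs on $B$. Then
$$\tfrac12(M_\tau-M_{\tau^-})(u)=\sum_{i,j\in[\ell]}\zeta^{\ell i+j}u_{a_ib_j}w_{a_ib_j}.$$
The exponents increase strictly in lexicographic order. For each pivot $(a_i,b_j)$ there is a $u\in U$ whose coordinate is one at that position and zero at all earlier positions of $A\times B$. Its image, divided by $\zeta^{\ell i+j}$, tends to $w_{a_ib_j}$ as $\zeta\to0$.

Thus, for small $\zeta\neq0$, the rank of $M_\tau-M_{\tau^-}$ is at least the rank in (2). One of $M_\tau$ and $M_{\tau^-}$ has at least half of that rank, and (1) completes the proof. ∎

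## 6 Block Models Have the Expected Dimension

**Theorem 16.** There is an absolute constant $n_1$ such that, for all $n\ge n_1$ and all $Q\ge1$,
$$\dim\mathcal M_{n,Q}=\min\{Q(Q+3)/2,\ N_n\}-1 .$$

*Proof.* By Proposition 4, we have to show that $J$ attains rank $\min\{D,N\}$. Take $\eta$ and $\gamma$ from Proposition 13, and use Proposition 8 with $\eta/3$. Its first item settles all $Q\le2^{(1/4-\eta/3)n^2}$.

Next let $2^{(1/4-\eta/3)n^2}<Q\le2^{n^2/4}$, and put
$$m=\big\lceil6n^2(1+\ln Q)\sqrt{\gamma Q}\,\big\rceil .$$
We have $\sqrt{\gamma Q}\le2^{-\eta n^2/3}Q$ and $\sqrt{\gamma Q}\le2^{(1/4-\eta/2)n^2}$. So, for large $n$,
$$2^n\le\gamma,\qquad \gamma+m\le Q-2\gamma,\qquad \gamma+m\le2^{(1/4-\eta/3)n^2}.$$
Propositions 8 and 13 therefore supply the hypotheses of Lemma 15 for every $s$ with $\gamma\le s<\gamma+m$. It follows that
$$\delta_{\gamma+m}\le e^{-n^2}\delta_\gamma\le e^{-n^2}N<1 .$$
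Since $\delta_{\gamma+m}$ is a non-negative integer, it is zero.

For $Q=\lfloor2^{n^2/4}\rfloor$ we have $D\ge2^{n^2/2-1}\ge N$, so $J$ attains rank $N$. Adding idle blocks extends this to all larger $Q$. ∎

The theorem of Erdős, Lovász and Spencer [11] says that the density vectors of the connected graphs with $2,\dots,n$ vertices form a set with nonempty interior. Theorem 16 gives, for large $n$, the exact number of blocks needed to fill an open subset. It is the least $Q$ with $Q(Q+3)/2\ge N_n$.

## 7 Identifiability

We say that the model is *generically finitely identifiable* from $n$ nodes if a generic parameter shares its distribution with only finitely many others. It is *generically identifiable* if these others arise by relabeling the blocks. The competing parameters may lie on the boundary of the parameter set. Both properties of a parameter are preserved when all weights are rescaled by a common factor, so we may continue to work without normalization.

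The following result holds for every number of blocks and nodes.

**Theorem 17.** If the columns of $J$ are generically independent for $n$ nodes and $Q$ blocks, then the model is generically identifiable from $n+1$ nodes.

*Proof.* The hypothesis forces $n\ge2$. Let $\mathbb K_n\subseteq\mathbb C(\pi,P)$ be the field generated by the $t_F$, $F\in\mathcal C_n$. By the Jacobian criterion, $\mathbb C(\pi,P)$ is algebraic over $\mathbb K_n$.

Put $T=P\operatorname{diag}(\pi)$ and $d=T\mathbf 1$. Define two derivations that annihilate $\pi$ by
$$\partial_1P_{ab}=\sum_cP_{ac}\pi_cP_{cb},\qquad\partial_2P_{ab}=P_{ab}(d_a+d_b).$$
Then $\partial_1t_F$ is a sum of densities of graphs obtained from $F$ by subdividing an edge. Likewise, $\partial_2t_F$ is a sum of densities of graphs obtained by attaching a leaf. So both derivations map $\mathbb K_n$ into $\mathbb K_{n+1}$.

They also map $\mathbb K_{n+1}$ into itself. Indeed, let $g\in\mathbb K_{n+1}$ have minimal polynomial $f(X)=\sum_if_iX^i$ over $\mathbb K_n$. Differentiating $f(g)=0$ gives
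$$\partial g=-\frac{\sum_i(\partial f_i)g^i}{f'(g)}\in\mathbb K_{n+1}.$$

We have $\partial_1T=T^2$ and $(\partial_2-\partial_1)d_a=d_a^2$. The star densities $\sigma_j=\sum_a\pi_ad_a^j$ therefore satisfy $(\partial_2-\partial_1)\sigma_j=j\sigma_{j+1}$. Since $\sigma_0,\sigma_1\in\mathbb K_{n+1}$, all the polynomials $\partial_1^i\sigma_j$ belong to $\mathbb K_{n+1}$. Write those with $i\le Q$ and $j<2Q$ as quotients of polynomials in the $t_F$, $F\in\mathcal C_{n+1}$.

Let $\theta$ satisfy the following generic conditions:

- none of the denominators vanishes;
- the $\pi_a$ are nonzero and the $d_a$ are distinct;
- the vectors $\mathbf 1,T\mathbf 1,\dots,T^{Q-1}\mathbf 1$ are independent.

The last condition is generic because it holds for diagonal $T$ with distinct diagonal entries. Let $\theta'$ be any parameter with the same densities on $\mathcal C_{n+1}$. Clearing denominators shows that the chosen polynomials $\partial_1^i\sigma_j$ agree at $\theta$ and $\theta'$.

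The moments $\sigma_0,\dots,\sigma_{2Q-1}$ determine a measure with at most $Q$ atoms. After relabeling, we thus have $\pi'=\pi$ and $d'=d$. For $i\ge1$,
$$\partial_1^i\sigma_j=j\sum_a\pi_ad_a^{j-1}\,\partial_1^id_a+\big(\text{a polynomial in }\pi,d,\partial_1d,\dots,\partial_1^{i-1}d\big).$$
Taking $j=1,\dots,Q$ gives an invertible Vandermonde system. By induction on $i$, the vectors $\partial_1^id=i!\,T^{i+1}\mathbf 1$ agree at $\theta$ and $\theta'$ for $i\le Q$. Hence $T$ and $T'$ agree on a basis, and $P'=P$. ∎

**Corollary 18.** Let $Q$ be sufficiently large, and let $n_0(Q)=\min\{n: N_n\ge Q(Q+3)/2\}$.

- The model with $Q$ blocks is generically finitely identifiable from $n$ nodes if and only if $n\ge n_0(Q)$. Its Fisher information matrix is generically nonsingular in exactly the same cases.
- The least number of nodes from which it is generically identifiable is $n_0(Q)$ or $n_0(Q)+1$.

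*Proof.* If $n<n_0(Q)$, then $\dim\mathcal M_{n,Q}<D-1$. By the constant rank theorem, a generic parameter lies in a fiber of positive dimension. If $n\ge n_0(Q)\ge n_1$, then Theorem 16 shows that the Jacobian of $t$ is generically injective, so generic fibers are finite. All graphs have positive probability, so the Fisher information is nonsingular exactly where the Jacobian is injective. The second item follows from Theorem 17. ∎

Since $N_n\sim2^{\binom n2}/n!$ [16], we have
$$n_0(Q)=2\sqrt{\log_2Q}+\tfrac12\log_2\log_2Q+O(1),$$
to be compared with the $2Q$ nodes of [7]. An estimate of this form fixes the largest admissible $Q$ for a given $n$ only up to a factor $2^{O(n)}$. Corollary 18 gives it exactly. For large $n$, the model is generically finitely identifiable from $n$ nodes if and only if
$$Q\le\Big\lfloor\frac{\sqrt{8N_n+9}-3}2\Big\rfloor .$$

## 8 Conclusion

We have determined the dimension of the stochastic block model for every number of blocks, on all sufficiently large node sets. The columns of the rescaled Jacobian are subgraph densities rooted at vertices and edges. Giving weight to an idle block perturbs them by densities rooted at triangles, and the symmetry among the idle blocks forces this perturbation to recover a fixed fraction of the missing rank. The parameter count is therefore the only obstruction to generic local identifiability, and global identifiability costs at most one more node.

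Three questions remain open. First, the constant $n_1$ in our proof is very large, and we do not know whether the formula of Theorem 16 has exceptions for small $n$. Second, we have not decided whether $n_0(Q)$ nodes already give uniqueness up to relabeling when $N_{n_0(Q)}>Q(Q+3)/2$. Third, our results give no bound on the conditioning of the moment equations and no efficient method for solving them near the threshold.

## Appendix: Graphs Without a Wide Triangle

**Lemma 19.** There is $\beta>0$ such that, for large $n$, at most $2^{(1/2-\beta)n^2}$ graphs with at most $n$ vertices have no wide triangle.

*Proof.* There are at most $n2^{0.491n^2}$ graphs with at most $0.99n$ vertices. Let $0.99n<m\le n$, and consider a uniformly random graph on $[m]$. By Hoeffding's inequality and a union bound, the following holds except with probability $3^n\exp(-5\cdot10^{-9}n^2)$: any two disjoint sets $X,Y$ of size at least $n/1000$ have at least $0.45|X||Y|$ edges between them. It suffices to show that this property yields a wide triangle.

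Call a vertex outside $Y$ *good for* $Y$ if it has at least $0.45|Y|$ neighbors in $Y$. If $|Y|\ge n/1000$, then fewer than $n/1000$ vertices outside $Y$ fail to be good for it. Take disjoint sets $Z_1,Z_2,Z_3$ of size $\lceil n/50\rceil$ and $Y$ of size $\lceil0.9n\rceil$.

Choose $u_1\in Z_1$ good for $Z_2$, $Z_3$ and $Y$. Let $A_1$ consist of $\lfloor n/5\rfloor$ of its neighbors in $Y$. Its neighborhoods $Z_2'\subseteq Z_2$ and $Z_3'\subseteq Z_3$ have at least $0.009n$ elements each.

Choose $u_2\in Z_2'$ good for $Z_3'$ and $Y\setminus A_1$. Let $A_2$ consist of $\lfloor n/5\rfloor$ of its neighbors in $Y\setminus A_1$. It has at least $0.004n$ neighbors in $Z_3'$.

Among these, choose $u_3$ good for $Y\setminus(A_1\cup A_2)$. This set has at least $n/2$ elements, so $u_3$ has at least $0.225n$ neighbors in it, from which we take $A_3$. The triangle $u_1u_2u_3$ is wide. ∎
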